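\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Wi}{Wi}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}

\begin{document}

\begin{center}
{\Large\textbf{A critical Weissenberg number and Cantor sets of steady states for second grade fluids with Dirichlet boundary conditions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{abstract}
\noindent We describe the set of steady flows of a plane second grade fluid driven by a Baire generic force of arbitrary size in $H(\curl;\Omega)$. Let $\Wi$ be the Weissenberg number of a flow, measured at its stagnation points. The flows with $\Wi<2$ are isolated and depend differentiably on the force. Those with $\Wi\geq2$, if any, form a Cantor set, and they exist for an open set of forces which is dense in $L^2(\Omega)$. The generic finiteness theorem of Foias and Temam is therefore false for these fluids. We also prove that no continuous control-to-state mapping passes through a flow with $\Wi>2$. When the curl of the force is taken in $L^r(\Omega)$, $2\leq r<\infty$, the critical value is exactly $r$.
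\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Second grade fluids correct the Newtonian law by terms that account for normal stresses. Under the thermodynamic restrictions of \cite{DF74}, their steady flows in a bounded domain $\Omega\subset\mathbb R^2$ with boundary $\Gamma$ obey
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nu\Delta y+\curl(y-\alpha\Delta y)\,y^\perp+\nabla\pi=u&\mbox{in }\Omega,\vspace{1mm}\\
\dv y=0&\mbox{in }\Omega,\vspace{1mm}\\
y=0&\mbox{on }\Gamma.
\end{array}\right.
\end{equation}
Here $y$ is the velocity (the state), $y^\perp=(-y_2,y_1)$, $\pi$ is the pressure, $u$ is the body force (the control), $\nu>0$ is the viscosity and $\alpha>0$ is the viscoelastic parameter. The natural space of controls is $H(\curl;\Omega)=\{u\in L^2(\Omega)\mid\curl u\in L^2(\Omega)\}$. Every such control has a state in $H^3(\Omega)$ (see \cite{CO84}, and \cite{GS99}, \cite{B17} for other boundary data). The state is unique if
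\begin{equation}\label{small}
\bar\kappa\left(\|u\|_2+\alpha\|\curl u\|_2\right)<\nu^2,
\end{equation}
where $\bar\kappa$ depends only on $\Omega$.

The optimal control of (\ref{state}) was studied by Arada \cite{A15}. The central obstacle there is a loss of derivatives in the linearized equation. The control-to-state mapping is shown to be G\^ateaux differentiable at controls that satisfy both (\ref{small}) and $\curl u\in H^1(\Omega)$, and optimality conditions in $H(\curl;\Omega)$ are then reached, under (\ref{small}), by regularization. Control problems with slip conditions are treated in \cite{AC15} and \cite{ACC22}, and well-posedness for small inflow data in \cite{PS22}. We know of no published description of the set of solutions of (\ref{state}) for general large data.

For the Navier--Stokes equations ($\alpha=0$) this description is classical. By the theorem of Foias and Temam \cite{FT77}, a generic force has finitely many steady states, and each lies on a smooth branch parametrized by the force. A local control-to-state mapping is thus available at generic controls of any size. One might expect the same for (\ref{state}), and regard the loss of derivatives met in \cite{A15} as a defect of the method.

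We show that this expectation is correct below a sharp threshold and false above it. For a divergence free field $y\in C^1(\bar\Omega)$ vanishing on $\Gamma$, set
$$
\Lambda(y)=\max\left\{\mathrm{Re}\,\lambda\mid \lambda\mbox{ is an eigenvalue of }\nabla y(x),\ x\in\bar\Omega,\ y(x)=0\right\},\qquad \Wi(y)=\tfrac{\alpha}{\nu}\,\Lambda(y).
$$
Thus $\Wi(y)$ is the Weissenberg number built on the largest stretching rate at a stagnation point. For a generic control in $H(\curl;\Omega)$, a state is isolated if and only if $\Wi(y)<2$, and the remaining states form a Cantor set.

The mechanism can be explained heuristically as follows. The quantity $\curl(y-\alpha\Delta y)$ is fed by $f=\curl u$, carried by the flow and damped at the rate $\nu/\alpha$. A particle that starts at distance $\xi$ from the stable manifold of the strongest saddle is damped by a factor $\xi^{1/\Wi}$ before it leaves the saddle. If the stable manifold is displaced by $\ell$, the response of the fluid therefore contains a term like
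$$
\int f(\xi)\,(\xi-\ell)_+^{1/\Wi}\,d\xi .
$$
This function of $\ell$ is of class $C^1$ for all $f\in L^r$ exactly when $\Wi<r$. Otherwise it is generically nowhere monotone, and Cantor level sets are to be expected, as for generic continuous functions \cite{BG77}.

The proof has two parts. Below the threshold, we establish a Fredholm theory with no restriction on the size of the data. It rests on an $L^p$ estimate for the gradient of the flow of an arbitrary plane divergence free $C^1$ field. Above the threshold, we show that a perturbation supported in a thin strip along the stable manifold, arbitrarily small in $L^r$, reverses the Leray--Schauder index of a state. Every such state can then be split in two, and the splitting can be repeated. The delicate point is that the response of the fluid really does displace the stable manifold, whatever the global geometry of the flow. This follows from the sign of an explicit integral.

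Several ingredients have antecedents. Power law singularities at stagnation points, with exponents depending on the Weissenberg number, are well known for the stresses of Maxwell and Oldroyd fluids (\cite{R06}, \cite{TS07}, \cite{BSM09}). Shvidkoy and Latushkin \cite{SL03} used functions supported in thin strips along separatrices to find the essential spectrum of the linearized Euler operator, together with the fact that nonzero Lyapunov exponents of a plane flow come from its saddles. Linear growth of the gradient of a plane flow is proved off a small set in \cite{BM19}, and on invariant regions without stagnation points in \cite{BCM22}. That a saddle produces exponential growth in $L^p$, $p>1$, is recorded in \cite{N26}. Our use of the Sard--Smale theorem follows \cite{FT77}.

Section 2 contains the statements. Section 3 fixes the notation and proves the flow estimate. The state equation and its linearization are studied in Section 4, the states below the threshold in Section 5, and those above it in Section 6. The proofs are completed in Section 7.

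%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statement of the main results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The domain $\Omega$ is bounded, simply connected and of class $C^\infty$. The parameters $\alpha,\nu>0$ are arbitrary. For $2\leq r<\infty$ we use the Banach space of controls
$$
\mathcal U_r=\left\{u\in L^2(\Omega)\mid\curl u\in L^r(\Omega)\right\},\qquad\mbox{so that }\ \mathcal U_2=H(\curl;\Omega).
$$
We denote by $S(u)$ the set of solutions $y\in H^3(\Omega)$ of (\ref{state}), with the topology of $H^3(\Omega)$. A set is residual if it contains a countable intersection of open dense sets. A state of a control $u\in\mathcal U_r$ with $\Wi(y)<r$ is called nondegenerate if the homogeneous linearized equation has only the zero solution, in the weak sense of Definition \ref{nondeg}.

Our main result gives the structure of $S(u)$.

\begin{theorem}\label{main1}
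Let $2\leq r<\infty$. For every $u$ in a residual subset of $\mathcal U_r$, the following assertions hold.\vspace{1mm}\\
$i)$ Every $y\in S(u)$ with $\Wi(y)<r$ is nondegenerate and isolated in $S(u)$.\vspace{1mm}\\
$ii)$ The set $\{y\in S(u)\mid\Wi(y)\geq r\}$ is either empty or homeomorphic to the Cantor set.
\end{theorem}

The Cantor sets do occur, in every domain and for all values of the parameters.

\begin{theorem}\label{main2}
Let $\mathcal O_r$ be the interior in $\mathcal U_r$ of the set of controls having a state with $\Wi(y)>r$.\vspace{1mm}\\
$i)$ The closure of $\mathcal O_r$ in $\mathcal U_r$ contains every control having a state with $\Wi(y)\geq r$.\vspace{1mm}\\
$ii)$ $\mathcal O_r$ is dense in $L^2(\Omega)$. In particular, it is a nonempty open subset of $\mathcal U_r$ whose generic element has uncountably many states.\vspace{1mm}\\
$iii)$ For every $n$, the controls of class $C^\infty(\bar\Omega)$ with at least $n$ nondegenerate states are dense in $\mathcal O_r$.
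\end{theorem}

The same threshold decides whether a control-to-state mapping exists.

\begin{theorem}\label{main3}
Let $u_0\in\mathcal U_r$ and $y_0\in S(u_0)$.\vspace{1mm}\\
$i)$ Assume that $\Wi(y_0)<r$ and that $y_0$ is nondegenerate. Then every $u$ near $u_0$ in $\mathcal U_r$ has exactly one state $y(u)$ near $y_0$. The mapping $u\mapsto y(u)$ is continuous into $H^3(\Omega)$ and of class $C^1$ into $H^1(\Omega)$.\vspace{1mm}\\
$ii)$ Assume that $\Wi(y_0)>r$. Then there is no continuous mapping $s$ from a neighborhood of $u_0$ in $\mathcal U_r$ into $L^2(\Omega)$ such that $s(u)\in S(u)$ for all $u$ and $s(u_0)=y_0$.
\end{theorem}

Assertion $ii)$ applies even if $u_0$ and $y_0$ are smooth and the linearized equation is uniquely solvable. Finally, for more regular controls the threshold disappears.

\begin{theorem}\label{main4}
Let $k\geq2$ be an integer. For every $u$ in an open dense subset of $H^k(\Omega)$, the set $S(u)$ consists of a finite odd number of nondegenerate states.
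\end{theorem}

\begin{remark}
By Theorem \ref{main2}, Cantor sets of states occur for forces that are arbitrarily small in $L^2(\Omega)$, for which the Navier--Stokes equations have a single solution. The term $\alpha\|\curl u\|_2$ cannot be removed from $(\ref{small})$. The proof of Theorem \ref{main1} also applies with $W^{1,r}(\Omega)$ in place of $\mathcal U_r$. Generic finiteness thus fails in $W^{1,r}(\Omega)$ for all $2\leq r<\infty$, although it holds in $H^2(\Omega)$.
\end{remark}

\begin{remark}
Genericity is understood in the topological sense, as in \cite{FT77}. We make no claim about almost every force for a given measure, nor about the dynamical stability of the states.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminary results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Functional setting}

Replacing $y$ by $\frac\alpha\nu y$ and $u$ by $\frac{\alpha^2}{\nu^2}u$, we assume from now on that
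$$\nu=\alpha,\qquad\mbox{and hence}\qquad\Wi=\Lambda.$$
We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\Omega)$ and $p'$ for the conjugate exponent. Smooth means of class $C^\infty(\bar\Omega)$. Set
$$
V=\{v\in H^1_0\mid\dv v=0\},\qquad V_2=V\cap H^3,\qquad Y=V\cap C^1(\bar\Omega),
$$
with the norms of $H^1$, $H^3$ and $C^1$. The embedding $V_2\subset Y$ is compact, and so are the embeddings $V\subset L^m$ and $H^2_0\subset W^{1,m}$ for $m<\infty$. Also $H_0^2\subset C^{1/2}(\bar\Omega)$.

Since $\Omega$ is simply connected, $\nabla^\perp=(-\partial_2,\partial_1)$ is an isomorphism from $H^2_0$ onto $V$. Put
$$Ay=\curl(y-\alpha\Delta y),\qquad\mbox{so that}\qquad A\nabla^\perp\psi=\Delta\psi-\alpha\Delta^2\psi .$$
By the Lax--Milgram theorem and elliptic regularity, $A$ has an inverse $K$, which is an isomorphism from $H^k$ onto $V\cap H^{k+3}$ for every integer $k\geq-2$.

The function $\Lambda$ is continuous on $Y$. Indeed, the eigenvalues of $\nabla y$ are $\pm\sqrt{-\det\nabla y}$, and upper semicontinuity follows by compactness. Since $\det\nabla y=0$ on $\Gamma$, a positive value of $\Lambda(y)$ is attained at an interior zero where $\nabla y$ is invertible. Such a zero persists under $C^1$ perturbations, which gives lower semicontinuity.

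\subsection{Auxiliary results}

The flow $X^y_t$ of a field $y\in Y$ is a group of area preserving $C^1$ diffeomorphisms of $\bar\Omega$, and $X_t^y\in C^1(\bar\Omega)$ depends continuously on $y$. In the next estimate, no assumption is made on the zeros of $y$.

\begin{proposition}\label{flow}
Let $y\in Y$ and $\delta>0$. There is a constant $C$ such that, for all $v$ in a neighborhood of $y$ in $Y$,
$$
\|\nabla X^v_t\|_p\leq C\exp\left(\left(\tfrac{\Lambda(y)}{p'}+\delta\right)t\right)\qquad\mbox{for all }t\geq0,\ 1\leq p\leq\infty.
$$
\end{proposition}

\pf By H\"older's inequality, it suffices to treat $p=\infty$ and $p=1$. Let $\kappa$ be a bound for $\|\nabla v\|_\infty$ near $y$, so that the operator norm of $\nabla X^v_t$ lies between $1$ and $e^{\kappa t}$.

\step{Step 1. Orbits that avoid the strong saddles.} Let $\mathcal C\subset\bar\Omega$ be compact. Let $\beta>0$ be strictly larger than the real parts of the eigenvalues of $\nabla y$ at the zeros of $y$ in $\mathcal C$. We claim that, for $v$ near $y$,
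\begin{equation}\label{avoid}
|\nabla X^v_t(x)|\leq Ce^{\beta t}\qquad\mbox{whenever }X^v_s(x)\in\mathcal C\mbox{ for all }0\leq s\leq t.
\end{equation}
The argument is a standard one for subadditive functions (cf. \cite{S98}). Set $a_t=\log|\nabla X^y_t|$. Suppose that, for every integer $n\geq1$, some orbit $X^y_s(x_n)$ stays in $\mathcal C$ for $0\leq s\leq n$ and satisfies $a_n(x_n)\geq\beta n$. A subsequence of the measures $\frac1n\int_0^n\delta_{X^y_s(x_n)}\,ds$ converges to an invariant probability measure $\mu$ carried by $\mathcal C$. Cut $[0,n]$ into intervals of length $\tau$, use the chain rule, and average over the position of the first cut. This gives
$$
a_n(x_n)\leq2\kappa\tau+\tfrac1\tau\int_0^na_\tau(X^y_s(x_n))\,ds,\qquad\mbox{whence}\qquad\beta\leq\int\tfrac{a_\tau}{\tau}\,d\mu\quad\mbox{for all }\tau>0.
$$
By Poincar\'e's theorem, $\mu$-almost every $x$ is recurrent. If $y(x)=0$, then $\lim_{\tau\to\infty}a_\tau(x)/\tau<\beta$ by assumption. If $y(x)\neq0$, the level set of the stream function through $x$ coincides near $x$ with an arc of the orbit of $x$, so that $x$ is periodic. The gradient of the flow over one period fixes $y(x)$ and has determinant $1$, and hence $a_\tau(x)/\tau\to0$. Dominated convergence yields a contradiction.

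There is therefore an $n$ such that $a_n<\beta n$ on all the orbit segments of length $n$ contained in $\mathcal C$. By compactness this remains true for $v$ near $y$, and (\ref{avoid}) follows by iteration. The choice $\mathcal C=\bar\Omega$ settles the case $p=\infty$.

\step{Step 2. A pointwise estimate.} The zeros of $y$ at which $\det\nabla y\leq-\delta^2$ are interior and finite in number. Let $D$ be a union of small disjoint closed discs centered at these points. There is $c_0>0$ such that, for $v$ near $y$, we have $|v(x)-v(x')|\geq c_0|x-x'|$ on each disc and $|v|\geq c_0$ on $\partial D$. In particular
\begin{equation}\label{area}
\left|\{x\in D\mid|v(x)|\leq\rho\}\right|\leq C\rho^2 .
\end{equation}
Estimate (\ref{avoid}) holds with $\mathcal C=\bar\Omega\setminus\mathrm{int}\,D$ and $\beta=\delta$. Write $X_s=X^v_s$ and fix $t$. For $x\in\bar\Omega$, put
$$
v_s=v(X_s(x)),\qquad J=\{s\in[0,t]\mid X_s(x)\in D\},\qquad m(x)=\min\Big(1,\ \inf_{s\in J}|v_s|\Big).
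$$
We claim that
\begin{equation}\label{pointwise}
|\nabla X_t(x)|\leq C(1+t)\,e^{\delta t}\,m(x)^{-2}.
\end{equation}
By (\ref{avoid}) and the chain rule, we may assume that $0$ and $t$ belong to $J$. We may also assume that $v(x)\neq0$. Let $n_s=v_s^\perp/|v_s|^2$. The gradient of the flow transports $v_s$ and has determinant $1$. Hence there is a scalar function $\sigma$ with $\sigma(0)=0$ such that
\begin{equation}\label{shear}
\nabla X_{s'-s}(X_s(x))\,n_s=n_{s'}+\left(\sigma(s')-\sigma(s)\right)v_{s'} .
\end{equation}
Differentiating at $s'=s$, we find $|\sigma'(s)|\leq2\kappa|v_s|^{-2}$. Thus $|\sigma'|\leq Cm^{-2}$ on $J$.

At the endpoints of a component of $[0,t]\setminus J$, the orbit lies on $\partial D$. If the component has length at most $1$, then $|v_s|\geq c_0e^{-\kappa}$ and $|\sigma'|\leq C$ on it. There are at most $t$ other components, and by (\ref{avoid}) and (\ref{shear}) the increment of $\sigma$ across each of them is at most $Ce^{\delta t}$ in absolute value. Hence $|\sigma(t)|\leq Cte^{\delta t}m^{-2}$. In the orthonormal frames attached to $v_0$ and $v_t$, the entries of $\nabla X_t(x)$ are $|v_t|/|v_0|$, $|v_0|/|v_t|$, $\sigma(t)|v_0||v_t|$ and $0$. This proves (\ref{pointwise}).

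\step{Step 3. Integration.} Suppose that $m(x)\leq\rho<\min(1,c_0e^{-\kappa})$, and choose $s\in J$ with $|v_s|\leq\rho$. Between the times $\lfloor s\rfloor$ and $s$ the speed is at most $e^\kappa\rho<c_0$, so the orbit does not meet $\partial D$. Therefore $X_j(x)\in D\cap\{|v|\leq e^\kappa\rho\}$ for some integer $j\in[0,t]$. Since the flow preserves area, (\ref{area}) gives $|\{m\leq\rho\}|\leq C(1+t)\rho^2$. This bound is trivial for larger $\rho$. Consequently
$$
\|\nabla X_t\|_1\leq C(1+t)e^{\delta t}\int_\Omega\min\left(e^{\kappa t},m^{-2}\right)dx\leq C(1+t)^3e^{\delta t}.
$$
As $\delta$ is arbitrary, the case $p=1$ follows.\epf

We next collect the classical properties of the operator
$$R_yg=\int_0^\infty e^{-t}\,g\circ X^y_{-t}\,dt .$$
We denote by $q_\varepsilon$ the standard mollification of a function $q$ extended by zero outside $\Omega$.

\begin{lemma}\label{transport}
Let $y\in Y$, $2\leq r<\infty$ and $g\in L^r$. Then $q=R_yg$ is the only solution in $L^2$ of $q+\dv(qy)=g$ in $\mathcal D'(\Omega)$. It satisfies $\|q\|_r\leq\|g\|_r$ and
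\begin{equation}\label{weak}
\int_\Omega q\,(w-y\cdot\nabla w)\,dx=\int_\Omega gw\,dx\qquad\mbox{for all }w\in W^{1,r'}.
\end{equation}
Moreover $y\cdot\nabla q_\varepsilon\to g-q$ in $L^r$. The adjoint of $R_y$ in $L^2$ is $R_{-y}$, and $(y,g)\mapsto R_yg$ is continuous from $Y\times L^r$ into $L^r$.
\end{lemma}

\pf Composition with the flow is an isometry of $L^r$ that depends continuously on $y$ for the strong operator topology. This gives the bound, the adjoint and the continuity, and the equation is checked directly.

Let now $q\in L^r$ be any solution. Since $|y|\leq C\,\mathrm{dist}(\cdot,\Gamma)$, a cutoff argument shows that the extensions by zero of $q$, $y$ and $g$ satisfy the equation in $\mathbb R^2$. This is (\ref{weak}). The extension of $y$ is Lipschitz, so Friedrichs' commutator lemma (see \cite{DL89}) gives $y\cdot\nabla q_\varepsilon\to\dv(qy)$ in $L^r$. Finally, taking $r=2$ and $g=0$ and passing to the limit in $\int(y\cdot\nabla q_\varepsilon)q_\varepsilon\,dx=0$, we obtain $q=0$.\epf

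%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{State equation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Fixed point formulation}\label{fixed}

Taking the curl, we see that $y\in V_2$ solves (\ref{state}) if and only if $q=Ay$ satisfies
$$q+\dv(qy)=\curl y+f,\qquad f=\curl u.$$
By Lemma \ref{transport}, this is equivalent to
\begin{equation}\label{fp}
y=\Phi(f,y),\qquad\mbox{where}\quad\Phi(f,y)=KQ(f,y),\quad Q(f,y)=R_y(f+\curl y).
\end{equation}
We write $S(f)$ instead of $S(u)$, and set
$$\mathcal M_r=\{(f,y)\in L^r\times V_2\mid y\in S(f)\}.$$
Every smooth $y\in V$ belongs to $S(F(y))$, where
$$F(y)=Ay+y\cdot\nabla Ay-\curl y.$$
The operator $\curl$ maps $\mathcal U_r$ onto $L^r$ and $H^k$ onto $H^{k-1}$. It has the bounded right inverse $\nabla^\perp\Delta_D^{-1}$, where $\Delta_D$ is the Dirichlet Laplacian. It is therefore open, and inverse images of dense or residual sets are dense or residual. We may thus work with $f$ instead of $u$.

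\begin{lemma}\label{proper}
The set $S(f)$ is bounded in $V_2$ by $C\|f\|_2$. If $f_n\to f$ in $L^2$ and $y_n\in S(f_n)$, then a subsequence of $(y_n)$ converges in $V_2$ to an element of $S(f)$. In particular $S(f)$ is compact.
\end{lemma}

\pf Testing (\ref{state}) with $y=\nabla^\perp\psi$ gives $\alpha\|\nabla y\|_2^2=-\int f\psi\,dx$, and so $\|y\|_{H^1}\leq C\|f\|_2$. Then $\|Ay\|_2\leq\|f\|_2+\|\curl y\|_2\leq C\|f\|_2$. A subsequence of $(y_n)$ therefore converges in $Y$. It converges in $V_2$ because $\Phi$ is continuous from $L^2\times Y$ into $V_2$.\epf

The mapping $\Phi(f,\cdot)$ is completely continuous on $V_2$. If $N\subset V_2$ is bounded and open and $S(f)\cap\partial N=\emptyset$, we denote by $\deg(f,N)$ the Leray--Schauder degree of $I-\Phi(f,\cdot)$ on $N$ (see \cite{D85}). It remains defined and unchanged under small perturbations of $f$ in $L^2$.

If $L$ is an invertible linear operator on $V$ and $I-L$ is compact, we denote its degree by $\sgn L$. It equals $(-1)^n$, where $n$ is the total algebraic multiplicity of the negative eigenvalues of $L$, and it is locally constant and multiplicative. If $I-L$ maps $V$ into $V_2$, the corresponding generalized eigenvectors lie in $V_2$, so that $L$ has the same degree on $V_2$.

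\subsection{Linearized state equation}

For a perturbation $h$ of $f$, the linearized equation reads
\begin{equation}\label{lin}
Az+y\cdot\nabla Az+z\cdot\nabla q=\curl z+h,\qquad q=Ay.
\end{equation}
The term $z\cdot\nabla q$ is the one that requires additional regularity in \cite{A15}. We define its image under $-R_y$ by duality:
$$
\langle B(y,q)z,\varphi\rangle=\int_\Omega q\,z\cdot\nabla R_{-y}\varphi\,dx\qquad\mbox{for }z\in V,\ \varphi\in H^2_0,
$$
and we set
$$T(y,q)z=K\left(R_y\curl z+B(y,q)z\right).$$

\begin{proposition}\label{linear}
Let $2\leq r<\infty$. For $y\in Y$ with $\Lambda(y)<r$ and $q\in L^r$, the operator $T(y,q)$ is compact on $V$. The operators $T(y,q)\in\mathcal L(V)$ and $KR_y\in\mathcal L(L^2,V)$ depend continuously on $(y,q)$ in operator norm. Moreover, for all $y'\in Y$ and $f,f'\in L^r$,
\begin{equation}\label{diff}
\Phi(f',y')-\Phi(f,y)=KR_y(f'-f)+T\left(y,Q(f',y')\right)(y'-y).
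\end{equation}
If $q$ is smooth, then $B(y,q)z=-R_y(z\cdot\nabla q)$, and $T(y,q)$ is bounded from $V$ into $V_2$.
\end{proposition}

\pf Choose $s$ with $\max(1,\Lambda(y))<s<r$, and define $m$ and $p$ by
$$\tfrac2m=\tfrac1s-\tfrac1r,\qquad\tfrac1p=\tfrac1{s'}+\tfrac1m,\qquad\mbox{so that}\qquad\tfrac1r+\tfrac1m+\tfrac1p=1.$$
By Proposition \ref{flow} in $L^{s'}$ and H\"older's inequality, there is $\theta<1$ such that, for $v$ near $y$,
$$\|\varphi\circ X^v_t\|_{W^{1,p}}\leq Ce^{\theta t}\|\varphi\|_{W^{1,m}} .$$
For fixed $t$ and smooth $\varphi$, the function $\varphi\circ X^v_t\in W^{1,p}$ depends continuously on $v$. By density, this continuity is uniform for $\varphi$ in a relatively compact subset of $W^{1,m}$, such as the unit ball of $H^2_0$. By dominated convergence in $t$, the mapping $v\mapsto R_{-v}$ is continuous into $\mathcal L(H^2_0,W^{1,p})$. Since
$$|\langle B(y,q)z,\varphi\rangle|\leq\|q\|_r\|z\|_m\|\nabla R_{-y}\varphi\|_p$$
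and $W^{1,p}\subset L^2$, the continuity statements follow. Compactness follows from that of the embeddings $V\subset L^m$ and $V_2\subset V$. The formula for smooth $q$ is an integration by parts.

To prove (\ref{diff}), let $g=f'+\curl y'$, $q'=R_{y'}g$ and $w=R_{-y}\varphi$. Then $w\in W^{1,r'}$ and $w-y\cdot\nabla w=\varphi$. Identity (\ref{weak}) for $q'$ becomes
$$
\int_\Omega q'\varphi\,dx-\int_\Omega q'\,(y'-y)\cdot\nabla w\,dx=\int_\Omega(R_yg)\,\varphi\,dx .
$$
Thus $q'=R_yg+B(y,q')(y'-y)$. Applying $K$ gives (\ref{diff}).\epf

\begin{definition}\label{nondeg}
Let $(f,y)\in\mathcal M_r$ with $\Lambda(y)<r$, and set $L(y)=I-T(y,Ay)$. A field $z\in V$ is a weak solution of $(\ref{lin})$ if $L(y)z=KR_yh$. The state $y$ is nondegenerate if $L(y)$ is injective, or equivalently invertible, on $V$.
\end{definition}

The operator $L(y)$ does not depend on $r$. In particular, it is defined for every smooth $y\in V$, and for every state of a datum $f\in H^1$, by taking $r$ large. The state $y=0$ is nondegenerate, because $L(0)\nabla^\perp\psi=0$ means $\Delta^2\psi=0$.

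\begin{proposition}\label{dense}
Every $(f,y)\in\mathcal M_r$ is a limit in $L^r\times V_2$ of pairs $(F(y_n),y_n)$, where $y_n$ is smooth and nondegenerate. If $\Lambda(y)\geq r$, one can require $\Lambda(y_n)>r$.
\end{proposition}

\pf Let $q=Ay$ and $y_\varepsilon=Kq_\varepsilon$. The fields $y_\varepsilon$ are smooth and converge to $y$ in $V_2$. Moreover
$$
\|y_\varepsilon-y\|_\infty\leq C\|q_\varepsilon-q\|_{H^{-1}}\leq C\varepsilon\qquad\mbox{and}\qquad\varepsilon\|\nabla q_\varepsilon\|_r\to0 .
$$
Thus $(y_\varepsilon-y)\cdot\nabla q_\varepsilon\to0$ in $L^r$, and by Lemma \ref{transport},
$$
F(ty_\varepsilon)=t\,(q_\varepsilon-\curl y_\varepsilon)+t^2\,y_\varepsilon\cdot\nabla q_\varepsilon\longrightarrow f\quad\mbox{in }L^r\qquad\mbox{as }(\varepsilon,t)\to(0,1).
$$
Fix $\varepsilon$, and let $\mathcal A=y_\varepsilon\cdot\nabla$ be the skew-adjoint generator on $L^2$ of the composition with the flow of $y_\varepsilon$. For $t>0$,
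$$L(ty_\varepsilon)z=z-K(I+t\mathcal A)^{-1}\left(\curl z-t\,z\cdot\nabla q_\varepsilon\right).$$
After complexification, this is a holomorphic family of compact perturbations of the identity on the half plane $\mathrm{Re}\,t>0$. By Proposition \ref{linear} it tends to $L(0)$ as $t\to0^+$, so it is invertible for small $t>0$. By the analytic Fredholm theorem \cite[Theorem VI.14]{RS80}, it is invertible outside a discrete set.

We can therefore choose $t_\varepsilon\to1$ such that $t_\varepsilon y_\varepsilon$ is nondegenerate. If $\Lambda(y)\geq r$, we can also require $t_\varepsilon>r/\Lambda(y_\varepsilon)$, since $\Lambda(y_\varepsilon)\to\Lambda(y)$.\epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the control-to-state mapping below the threshold}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The implicit function theorem does not apply directly to (\ref{fp}), since $\Phi$ is defined on $Y$ while $T$ acts on $V$. We use identity (\ref{diff}) and the degree instead.

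\begin{proposition}\label{chart}
Let $(f_0,y_0)\in\mathcal M_r$ with $\Lambda(y_0)<r$. There exist a bounded linear operator $P:V\to L^r$ of finite rank with smooth values, an arbitrarily small open ball $N\subset V_2$ centered at $y_0$, an open neighborhood $U$ of $f_0+Py_0$ in $L^r$, and a mapping $Z:U\to N$ such that, for $h\in U$ and $y\in\bar N$,
$$y\in S(h-Py)\quad\Longleftrightarrow\quad y=Z(h).$$
The mapping $Z$ is continuous into $V_2$ and of class $C^1$ into $V$. For $y=Z(h)$, the operator $L(y)+KR_yP$ is invertible and
\begin{equation}\label{Zprime}
Z'(h)=\left(L(y)+KR_yP\right)^{-1}KR_y .
\end{equation}
If $y_0$ is nondegenerate, one can take $P=0$, and then $\deg(f_0,N)=\sgn L(y_0)$.
\end{proposition}

\pf The space $R_{y_0}(L^2)$ contains $C_c^\infty(\Omega)$, so $KR_{y_0}$ maps the smooth functions onto a dense subspace of $V$. This subspace contains a complement of the range of $L(y_0)$, which is a Fredholm operator of index zero. We can thus choose $P$ such that $L(y_0)+KR_{y_0}P$ is invertible. Set $h_0=f_0+Py_0$ and
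$$\Psi(h,y)=y-\Phi(h-Py,y),\qquad M(y,q)=I-T(y,q)+KR_yP.$$
By (\ref{diff}),
\begin{equation}\label{Psi}
\Psi(h',y')-\Psi(h,y)=M\left(y,Q(h'-Py',y')\right)(y'-y)-KR_y(h'-h).
\end{equation}
Let $\mathcal B$ be a ball of $\mathcal L(V)$ centered at $M(y_0,Ay_0)$ whose elements have uniformly bounded inverses. By Proposition \ref{linear}, we can choose $N$ and $U$ so that $\Lambda<r$ on $\bar N$, and so that the operator $M$ in (\ref{Psi}) lies in $\mathcal B$ for all $y,y'\in\bar N$ and $h'\in U$. Then $\Psi(h,\cdot)$ has at most one zero in $\bar N$, and this zero is a Lipschitz function of $h$ with values in $V$.

To prove existence, choose a smooth $\tilde q$ with $\tilde M=M(y_0,\tilde q)\in\mathcal B$. Then $I-\tilde M$ maps $V$ into $V_2$ and is compact on $V_2$. By (\ref{Psi}) and the convexity of $\mathcal B$, the homotopy
$$(1-\theta)\Psi(h_0,y)+\theta\tilde M(y-y_0),\qquad0\leq\theta\leq1,$$
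vanishes in $\bar N$ only at $y_0$. The degree of $\Psi(h_0,\cdot)$ on $N$ is therefore $\sgn\tilde M=\sgn M(y_0,Ay_0)\neq0$. After shrinking $U$, the same holds for all $h\in U$, and this defines $Z$.

Since $Z$ is bounded in $V_2$ and continuous into $V$, it is continuous into $Y$. By the equation, it is continuous into $V_2$. Finally, (\ref{Psi}) reads $Z(h')-Z(h)=M^{-1}KR_{Z(h)}(h'-h)$, with an operator that depends continuously on $(h,h')$. Hence $Z$ is of class $C^1$ and (\ref{Zprime}) holds.\epf

\begin{proposition}\label{sard}
Let $\mathcal E=L^r$, or $\mathcal E=H^k$ with $k\geq1$. The set of $f\in\mathcal E$ that have a degenerate state with $\Lambda(y)<r$ is meager in $\mathcal E$.
\end{proposition}

\pf By separability, the pairs of $\mathcal M_r$ with $\Lambda(y)<r$ are covered by countably many sets $\{(f,y)\mid y\in N,\ f+Py\in U\}$ given by Proposition \ref{chart}. In such a set, a pair with $f\in\mathcal E$ has the form $(\Pi(h),Z(h))$, where
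$$\Pi(h)=h-PZ(h),\qquad h\in U\cap\mathcal E.$$
The mapping $\Pi$ is of class $C^1$ and Fredholm of index zero on an open subset of the separable Banach space $\mathcal E$. By Smale's theorem \cite{S65}, its critical values form a meager set.

Suppose that $y=Z(h)$ is degenerate, and let $L(y)z=0$ with $z\neq0$. By (\ref{Zprime}), $Z'(h)Pz=z$. Hence $Pz\neq0$ and $\Pi'(h)Pz=0$, so that $\Pi(h)$ is a critical value.\epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reversal of the index above the threshold}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section is devoted to the following result, which is the core of the paper.

\begin{proposition}\label{flip}
Let $2\leq r<\infty$, and let $y\in V$ be smooth and nondegenerate with $\Lambda(y)>r$. There are functions $g_\eta\in C_c^\infty(\Omega)$ such that
\begin{equation}\label{close}
\|Kg_\eta\|_{H^3}+\sup_{0\leq\theta\leq1}\left\|F(y+\theta Kg_\eta)-F(y)\right\|_r\longrightarrow0\qquad\mbox{as }\eta\to0^+,
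\end{equation}
and such that, for small $\eta$, the field $y+Kg_\eta$ is nondegenerate and
$$\sgn L(y+Kg_\eta)=-\sgn L(y).$$
\end{proposition}

\subsection{The adjoint transport equation near a saddle}

Set $\lambda=\Lambda(y)$ and $\gamma=1/\lambda$, so that $\gamma<\frac1r\leq\frac12$. We place the origin at a zero of $y$ where $\nabla y$ has the eigenvalues $\pm\lambda$.

We use the isochore Morse lemma \cite{CV79}. It states that, near a nondegenerate saddle of a smooth function of two variables, there are smooth area preserving coordinates $(\xi_1,\xi_2)$ in which the function is a smooth function of $\xi_1\xi_2$. Applying it to the stream function of $y$, we obtain a smooth chart $\Theta:[-2a,2a]^2\to\Omega$, with $\Theta(0)=0$ and $|\det\nabla\Theta|=1$, in which
\begin{equation}\label{normal}
y\cdot\nabla=\mu(\xi_1\xi_2)\left(\xi_1\partial_{\xi_1}-\xi_2\partial_{\xi_2}\right),\qquad\mu\mbox{ smooth},\quad\mu(0)=\lambda .
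\end{equation}
Let $e_i=\partial_{\xi_i}\Theta(0)$. Changing $\xi_2$ into $-\xi_2$ if necessary, we assume that
\begin{equation}\label{angle}
e_1\cdot e_2\leq0 .
\end{equation}
We denote by $(z^1,z^2)$ the components of a field $z$ in this chart. Let $x(t)$, $t\in\mathbb R$, be the unstable orbit such that $x(t)=\Theta(e^{\lambda t},0)$ for $t\leq t_0=\gamma\log a$. Define
$$
\langle c,\varphi\rangle=\int_{-\infty}^{+\infty}e^{-t}\left(\varphi(x(t))-\varphi(0)\right)dt .
$$
Since $\lambda>2$, this functional is bounded on $C^{1/2}(\bar\Omega)$. In particular $c\in H^{-2}$.

\begin{lemma}\label{expansion}
Let $w=(R_{-y}\varphi)\circ\Theta$. Then
$$
w(\xi_1,\xi_2)=w(0,\xi_2)+\xi_1^\gamma\left(\langle c,\varphi\rangle+o(1)\right)\qquad\mbox{as }\xi_1\to0^+,
$$
uniformly for $0\leq\xi_2\leq a$ and for $\varphi$ in the unit ball of $H^2_0$.
\end{lemma}

\pf Let $t_1=\gamma\log(1/\xi_1)$. Denote by $x_1(t)$ and $x_0(t)$ the images under $X^y_{t_1+t}$ of the points $\Theta(\xi_1,\xi_2)$ and $\Theta(0,\xi_2)$. Then
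\begin{equation}\label{w}
w(\xi_1,\xi_2)-w(0,\xi_2)=\xi_1^\gamma\int_{-t_1}^{+\infty}e^{-t}\left(\varphi(x_1(t))-\varphi(x_0(t))\right)dt .
\end{equation}
Write $\mu=\mu(\xi_1\xi_2)=\lambda+O(\xi_1)$. For $-t_1\leq t\leq t_0$ we have $(\mu-\lambda)(t_1+t)=O(\xi_1|\log\xi_1|)$, and (\ref{normal}) gives
$$
x_1(t)=\Theta\left(e^{\lambda t}e^{(\mu-\lambda)(t_1+t)},\ \xi_2e^{-\mu(t_1+t)}\right),\qquad x_0(t)=\Theta\left(0,\ \xi_2e^{-\lambda(t_1+t)}\right).
$$
The second coordinates differ by at most $C|\mu-\lambda|\leq C\xi_1\leq Ce^{\lambda t}$. Thus $|x_1(t)-x_0(t)|\leq Ce^{\lambda t}$, and the integrand in (\ref{w}) is bounded by the integrable function $Ce^{-t}\min(1,e^{\lambda t/2})$.

For each fixed $t$, we have $x_1(t)\to x(t)$ and $x_0(t)\to0$, uniformly in $\xi_2$. This is read from the formulas if $t\leq t_0$, and it follows from the continuity of the flow if $t>t_0$. The unit ball of $H_0^2$ is equicontinuous, so dominated convergence concludes the proof.\epf

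\subsection{The response of the fluid}

We now show that the velocity generated by $c$ is not tangent to the stable manifold.

\begin{lemma}\label{response}
Let $z_*=L(y)^{-1}Kc\in V$. There is $\chi\in C_c^\infty(0,a)$ such that the bounded functional
$$\ell(z)=\int_0^a\chi(s)\,z^1(0,s)\,ds,\qquad z\in V,$$
satisfies $\ell(z_*)=2$.
\end{lemma}

\pf Write $z_*=\nabla^\perp\psi_*$ with $\psi_*\in H^2_0$. Since the chart preserves area, $z_*^1(0,s)=\pm\frac{d}{ds}\psi_*(\Theta(0,s))$. It suffices to prove that $s\mapsto\psi_*(\Theta(0,s))$ is not constant on $(0,a)$.

\step{Step 1. The singular part of $\psi_*$.} Since $y$ is smooth, $z_*-Kc=T(y,Ay)z_*$ belongs to $V_2$. Hence $\alpha\Delta^2\psi_*+c\in L^2$. The times $t>t_0$ contribute a finite measure to $c$, whatever the later behavior of the orbit. The times $t\leq t_0$ contribute
$$
\langle c_1,\varphi\rangle=\gamma\int_0^a\rho^{-1-\gamma}\left(\varphi(\Theta(\rho,0))-\varphi(0)\right)d\rho .
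$$
Let $E(x)=\frac1{8\pi}|x|^2\log|x|$ be the fundamental solution of $\Delta^2$, and set
$$G(x,v)=E(x-v)-E(x)-E(v)+x\cdot\nabla E(v).$$
The same expression with $|x|^2$ in place of $E$ vanishes identically. Therefore $G(sx,sv)=s^2G(x,v)$ for $s>0$. By Taylor's formula, for $x$ in a bounded set,
\begin{equation}\label{G}
|G(x,v)|\leq C\min(1,|v|)\left(1+\big|\log|v|\big|\right).
\end{equation}
The function
$$\psi_1(x)=\gamma\int_0^a\rho^{-1-\gamma}\,G(x,\Theta(\rho,0))\,d\rho$$
is thus well defined and satisfies $\Delta^2\psi_1=c_1$. It follows that $\Delta^2(\alpha\psi_*+\psi_1)$ is a finite measure in $\Omega$. Since $E$ is locally of class $C^{1,\theta}$ for every $\theta<1$, so is $\alpha\psi_*+\psi_1$.

On the other hand, by homogeneity, (\ref{G}) and dominated convergence,
$$
s^{\gamma-2}\psi_1(\Theta(0,s))=\gamma\int_0^{a/s}\rho^{-1-\gamma}\,G\left(\tfrac{\Theta(0,s)}{s},\tfrac{\Theta(s\rho,0)}{s}\right)d\rho\ \longrightarrow\ \gamma\,\mathcal I(e_1,e_2)\qquad\mbox{as }s\to0^+,
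$$
where
$$\mathcal I(e_1,e_2)=\int_0^\infty\rho^{-1-\gamma}\,G(e_2,\rho e_1)\,d\rho .$$
Taking $\theta>1-\gamma$, we find constants $b_0$ and $b_1$ such that
\begin{equation}\label{psistar}
\alpha\,\psi_*(\Theta(0,s))=b_0+b_1s-\gamma\,\mathcal I(e_1,e_2)\,s^{2-\gamma}+o(s^{2-\gamma}).
\end{equation}

\step{Step 2. Positivity of $\mathcal I$.} The integral $\mathcal I$ is positively homogeneous of degree $\gamma$ in $e_1$ and of degree $2-\gamma$ in $e_2$. We may thus assume that $|e_1|=|e_2|=1$. By (\ref{angle}), $\beta=-e_1\cdot e_2$ belongs to $[0,1)$. Put $d(\rho)=|e_2-\rho e_1|^2=1+2\beta\rho+\rho^2$, and observe that
$$8\pi\,(e_2\cdot\nabla)^2E(x)=\log|x|^2+1+2\,\tfrac{(e_2\cdot x)^2}{|x|^2}.$$
We differentiate the identity $\mathcal I(e_1,se_2)=s^{2-\gamma}\mathcal I(e_1,e_2)$ twice at $s=1$. This can be done under the integral sign: since $|se_2-\rho e_1|\geq s$, the first two derivatives of $G(se_2,\rho e_1)$ obey the bound (\ref{G}) for $s$ near $1$. Integrating the logarithm by parts, we obtain
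\begin{align*}
8\pi(2-\gamma)(1-\gamma)\,\mathcal I(e_1,e_2)&=\int_0^\infty\rho^{-1-\gamma}\left(\log d(\rho)-\frac{2(1-\beta^2)\rho^2}{d(\rho)}\right)d\rho\\
&=\int_0^\infty\frac{2\rho^{-\gamma}}{d(\rho)}\left(\frac{\beta+\rho}{\gamma}-(1-\beta^2)\rho\right)d\rho .
\end{align*}
The last integrand is positive, because $\beta\geq0$ and $\gamma<1$. Hence $\mathcal I(e_1,e_2)>0$, and the function in (\ref{psistar}) is not constant.\epf

\subsection{Proof of Proposition \ref{flip}}

Choose $b\in C_c^\infty(1,2)$ such that $\int\gamma s^{\gamma-1}b'(s)\,ds=1$, which is possible since $0<\gamma<1$. With $\chi$ given by Lemma \ref{response}, define for small $\eta>0$
$$g_\eta(\Theta(\xi))=\eta^{-\gamma}\,b'\left(\tfrac{\xi_1}{\eta}\right)\chi(\xi_2),$$
and set $g_\eta=0$ outside the chart.

\step{Step 1. The perturbation is small.} The support of $g_\eta$ has area $O(\eta)$, and by (\ref{normal}),
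$$|g_\eta|+|y\cdot\nabla g_\eta|+\eta|\nabla g_\eta|\leq C\eta^{-\gamma}.$$
Moreover, $g_\eta$ is the derivative with respect to $\xi_1$ of $\eta^{1-\gamma}b(\xi_1/\eta)\chi(\xi_2)$. Hence
\begin{equation}\label{eps}
\varepsilon:=\|Kg_\eta\|_\infty\leq C\|g_\eta\|_{H^{-1}}\leq C\eta^{\frac32-\gamma}\leq C\eta .
\end{equation}
We also have $\|Kg_\eta\|_{C^1}\leq C\|Kg_\eta\|_{H^3}\leq C\eta^{\frac12-\gamma}$. Each term on the right-hand side of
$$
F(y+\theta Kg_\eta)-F(y)=\theta\left(g_\eta+y\cdot\nabla g_\eta+Kg_\eta\cdot\nabla Ay-\curl Kg_\eta\right)+\theta^2\,Kg_\eta\cdot\nabla g_\eta
$$
is therefore $O(\eta^{\frac1r-\gamma})$ in $L^r$. Since $\gamma<\frac1r$, this proves (\ref{close}).

\step{Step 2. A limit of rank one.} We claim that
\begin{equation}\label{rankone}
\langle B(y,g_\eta)z,\varphi\rangle\longrightarrow\ell(z)\,\langle c,\varphi\rangle
\end{equation}
uniformly for $z$ and $\varphi$ in the unit balls of $V$ and $H^2_0$. By the trace theorem,
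\begin{equation}\label{trace}
\|z^i(\xi_1,\cdot)\|_{L^2(0,a)}\leq C,\qquad\|z^i(\xi_1,\cdot)-z^i(0,\cdot)\|_{L^2(0,a)}\leq C|\xi_1|^{\frac12},
\end{equation}
and in particular
\begin{equation}\label{L1}
\|z\cdot\nabla g_\eta\|_1\leq C\eta^{-\gamma}.
\end{equation}
Since $g_\eta$ is smooth, $\langle B(y,g_\eta)z,\varphi\rangle=-\int(z\cdot\nabla g_\eta)R_{-y}\varphi\,dx$. We insert the expansion of Lemma \ref{expansion}, whose remainder contributes $o(1)$ by (\ref{L1}). Integrating the two other terms by parts, we get
$$
\langle B(y,g_\eta)z,\varphi\rangle=\int g_\eta\,z^2\,\partial_{\xi_2}w(0,\xi_2)\,d\xi+\langle c,\varphi\rangle\int g_\eta\,z^1\,\gamma\xi_1^{\gamma-1}\,d\xi+o(1).
$$
On the stable axis, $w(0,\xi_2)=\int_0^\infty e^{-t}\varphi(\Theta(0,\xi_2e^{-\lambda t}))\,dt$ solves $w+\lambda\xi_2\partial_{\xi_2}w=\varphi\circ\Theta$. Thus $\partial_{\xi_2}w(0,\cdot)$ is uniformly bounded on the support of $\chi$, and the first integral is $O(\eta^{1-\gamma})$. By (\ref{trace}), the second integral equals
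$$
\int_1^2\gamma s^{\gamma-1}b'(s)\int_0^a\chi(\xi_2)\,z^1(\eta s,\xi_2)\,d\xi_2\,ds=\ell(z)+O(\eta^{\frac12}).
$$
This proves (\ref{rankone}).

\step{Step 3. The change of the flow is negligible.} Let $v=y+Kg_\eta$. Since $\frac32-\gamma>1$, we can choose $\lambda_1>\lambda$ such that $(\frac32-\gamma)/\lambda_1>\gamma$. Differentiating $s\mapsto X^y_{t-s}(X^v_s(x))$ and using Proposition \ref{flow} with $p=\infty$, we obtain
$$
|X^v_t(x)-X^y_t(x)|\leq\varepsilon\int_0^t\|\nabla X^y_{t-s}\|_\infty\,ds\leq C\varepsilon e^{\lambda_1t}.
$$
Since $\lambda_1>2$ and $\varphi$ is bounded in $C^{1/2}(\bar\Omega)$, it follows that
$$
\|R_{-v}\varphi-R_{-y}\varphi\|_\infty\leq C\int_0^\infty e^{-t}\min\left(1,\varepsilon e^{\lambda_1t}\right)^{\frac12}dt\leq C\varepsilon^{1/\lambda_1}.
$$
Together with (\ref{eps}) and (\ref{L1}), this gives
$$
\left|\langle B(v,g_\eta)z-B(y,g_\eta)z,\varphi\rangle\right|\leq C\eta^{-\gamma}\,\eta^{(\frac32-\gamma)/\lambda_1}\longrightarrow0 .
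$$

\step{Step 4. Conclusion.} We have $L(v)=I-T(v,Ay)-KB(v,g_\eta)$. By Proposition \ref{linear}, used with an exponent larger than $\lambda$, $T(v,Ay)\to T(y,Ay)$ in $\mathcal L(V)$. By Steps 2 and 3, $L(v)$ therefore converges in $\mathcal L(V)$ to the operator
$$z\longmapsto L(y)z-\ell(z)Kc=L(y)\left(z-\ell(z)z_*\right).$$
Since $\ell(z_*)=2$, the mapping $z\mapsto z-\ell(z)z_*$ is the identity on $\ker\ell$ and sends $z_*$ to $-z_*$. It is invertible and has degree $-1$. Hence, for small $\eta$, $L(v)$ is invertible and $\sgn L(v)=-\sgn L(y)$.\epf

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of the main results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of generic finiteness for regular controls}

We begin with Theorem \ref{main4}, which is used in the other proofs. Apply Proposition \ref{sard} with $\mathcal E=H^{k-1}$ and with every integer $r\geq2$. For $f$ in a residual subset of $H^{k-1}$, all the states are then nondegenerate. They are isolated by Proposition \ref{chart}, and finite in number by Lemma \ref{proper}. The same two results show that the set of $f$ having only nondegenerate states is open.

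If $N$ is a large ball, the a priori bound of Lemma \ref{proper} gives $\deg(f,N)=\deg(0,N)=\sgn L(0)=\pm1$. Each state contributes $\pm1$ to this degree, so their number is odd.\epf

\subsection{Proof of the structure theorem}

We now prove Theorem \ref{main1}. The reversal of the index allows us to split any state that is not below the threshold.

\begin{lemma}\label{split}
Let $(f,y)\in\mathcal M_r$ with $\Lambda(y)\geq r$. Let $U\subset L^r$ and $N\subset V_2$ be open neighborhoods of $f$ and $y$. There exist a nonempty open set $U'\subset U$ and two disjoint open subsets of $N\cap\{\Lambda>r\}$, each of which meets $S(f')$ for every $f'\in U'$.
\end{lemma}

\pf By Proposition \ref{dense}, we may assume that $y$ is smooth and nondegenerate and that $\Lambda(y)>r$. Set $\iota=\sgn L(y)$. We apply Proposition \ref{chart} with an exponent larger than $\Lambda(y)$, and replace $N$ by a small ball contained in $\{\Lambda>r\}$ with $\deg(f,N)=\iota$. After shrinking $U$, we have $\deg(f',N)=\iota$ for all $f'\in U$.

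Proposition \ref{flip} gives a smooth nondegenerate $v\in N$ with $F(v)\in U$ and $\sgn L(v)=-\iota$. By Proposition \ref{chart} again, there is a ball $N'$ centered at $v$, with $\bar N'\subset N$, such that $\deg(F(v),N')=-\iota$. For $f'$ in a neighborhood $U'\subset U$ of $F(v)$ in $L^r$, we thus have
$$\deg(f',N')=-\iota\qquad\mbox{and}\qquad\deg(f',N\setminus\bar N')=2\iota .$$
Both $N'$ and $N\setminus\bar N'$ therefore meet $S(f')$.\epf

Assertion $i)$ of Theorem \ref{main1} follows from Propositions \ref{sard} and \ref{chart}. For assertion $ii)$, let $S^+(f)=\{y\in S(f)\mid\Lambda(y)\geq r\}$, which is compact. By Brouwer's characterization of the Cantor set, it suffices to prove that, for generic $f\in L^r$, the set $S^+(f)$ has no isolated point and is totally disconnected.

\step{Step 1. There is no isolated point.} Let $(N_j)$ be a countable basis of open sets of $V_2$. Let $U_j$ be the interior of the set of $f\in L^r$ such that $S^+(f)\cap N_j$ has at least two elements. By Lemma \ref{split}, $f\in\bar U_j$ whenever $S^+(f)$ meets $N_j$. The boundary of an open set is nowhere dense, so $\bigcup_j\partial U_j$ is meager. For $f$ outside this set, every $N_j$ that meets $S^+(f)$ contains at least two of its points.

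\step{Step 2. The set is totally disconnected.} Let $\mathcal D_n$ be the set of $f\in L^r$ such that $S(f)$ can be covered by finitely many pairwise disjoint open sets of diameter less than $\frac1n$. It is open by Lemma \ref{proper}. It contains every $f$ for which $S(f)$ is finite, so it is dense by Theorem \ref{main4}. For $f\in\bigcap_n\mathcal D_n$, the connected components of $S(f)$ are points.\epf

\subsection{Proof of the occurrence of Cantor sets}

We turn to Theorem \ref{main2}. Assertion $i)$ is contained in Lemma \ref{split}.

For assertion $iii)$, we apply Lemma \ref{split} repeatedly, each time inside one of the open sets of states already obtained. This shows that every nonempty open subset of $\mathcal O_r$ contains a nonempty open set of controls with at least $n$ states. Smooth fields are dense in $\mathcal U_r$, as one sees by writing $u=\nabla^\perp\Delta_D^{-1}\curl u+\nabla\phi$ with $\phi\in H^1$. The open set just found thus meets $H^2$, and so it contains a smooth element of the open dense subset of $H^2$ given by Theorem \ref{main4}.

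It remains to prove $ii)$. The mapping $\mathcal N(y)=-\alpha\Delta y+(Ay)\,y^\perp$ is continuous from $V_2$ into $L^2$. Every $u\in\mathcal U_r$ has a state $y$, and then $u=\mathcal N(y)+\nabla\pi$ with $\nabla\pi\in L^2$. Conversely, every smooth $v\in V$ is a state of the control $\mathcal N(v)+\nabla\pi\in\mathcal U_r$. Smooth fields are dense in $V_2$, and $\mathcal U_r$ is dense in $L^2$. In view of $i)$, it suffices to find, for each smooth $y\in V$, smooth fields $v_n\in V$ such that
$$\Lambda(y+v_n)>r\qquad\mbox{and}\qquad\mathcal N(y+v_n)\to\mathcal N(y)\quad\mbox{in }L^2.$$
The stream function of $y$ has an interior extremum. We place the origin there, so that $y(0)=0$. Let $\zeta\in C^\infty(\mathbb R)$ be equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,+\infty)$, and set, for large $n$,
$$v_n=M\,\nabla^\perp\left(x_1x_2\,\zeta\left(\tfrac1n\log|x|\right)\right).$$
Near the origin, $v_n=M(-x_1,x_2)$. We can thus fix $M$ so large that $\Lambda(y+v_n)>r$ for all $n$. The field $v_n$ is supported in $\{|x|\leq e^{-n}\}$ and satisfies
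$$
|v_n|\leq C|x|,\qquad|\nabla v_n|\leq C,\qquad|\nabla^2v_n|+|x||\nabla^3v_n|\leq\tfrac{C}{n|x|}\,\mathbf 1_{\{e^{-2n}\leq|x|\leq e^{-n}\}} .
$$
The last function is $O(n^{-1/2})$ in $L^2$. Since $|y+v_n|\leq C|x|$, we conclude that
$$
\mathcal N(y+v_n)-\mathcal N(y)=-\alpha\Delta v_n+(Av_n)(y+v_n)^\perp+(Ay)\,v_n^\perp
$$
tends to zero in $L^2$.\epf

\subsection{Proof of the results on the control-to-state mapping}

Assertion $i)$ of Theorem \ref{main3} is Proposition \ref{chart} with $P=0$.

To prove $ii)$, suppose that such a mapping exists. Composing it with $f\mapsto u_0+\nabla^\perp\Delta_D^{-1}(f-\curl u_0)$, we obtain a selection $s(f)\in S(f)$ on an open ball $U_0$ of $L^r$ centered at $\curl u_0$. By Lemma \ref{proper}, $s$ is continuous into $V_2$. After shrinking $U_0$, there is a finite $\bar r$ such that $r<\Lambda(s(f))<\bar r$ on $U_0$. Set
$$\mathcal G=\left\{(f,s(f))\mid f\in U_0\cap L^{\bar r}\right\}.$$

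\step{Step 1. The set $\mathcal G$ is open in $\mathcal M_{\bar r}$.} Apply Proposition \ref{chart} with the exponent $\bar r$ at a point $(f_1,s(f_1))\in\mathcal G$, and put $h(f)=f+Ps(f)$. For $f$ in a small ball $U_1\subset U_0$ of $L^{\bar r}$ centered at $f_1$, we have $s(f)=Z(h(f))$, and hence $f=h(f)-PZ(h(f))$. Thus $h$ is an injective, completely continuous perturbation of the identity. By Schauder's theorem on invariance of domain (see \cite{D85}), $h(U_1)$ is open in $L^{\bar r}$.

If $(f,y)\in\mathcal M_{\bar r}$ is close to $(f_1,s(f_1))$, then $f+Py=h(f')$ for some $f'\in U_1$. It follows that $y=Z(h(f'))=s(f')$, and then that $f=f'$. Hence $(f,y)\in\mathcal G$.

\step{Step 2. Contradiction.} By Step 1 and Proposition \ref{dense}, $\mathcal G$ contains a pair $(F(y),y)$ with $y$ smooth and nondegenerate. Since $\Lambda(y)>r$, Proposition \ref{flip} provides a path $v_\theta=y+\theta Kg_\eta$, $0\leq\theta\leq1$, such that $F(v_\theta)\in U_0$ for all $\theta$ and $\sgn L(v_1)=-\sgn L(v_0)$.

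The path $(F(v_\theta),v_\theta)$ is continuous in $\mathcal M_{\bar r}$. The set of $\theta$ for which it lies in $\mathcal G$ contains $0$, is open by Step 1, and is closed by the continuity of $s$. The whole path therefore lies in $\mathcal G$. Since $\mathcal G$ is open and is a graph, each $v_{\theta_0}$ is the center of a ball $N$ such that $S(F(v_\theta))\cap\bar N=\{v_\theta\}$ for $\theta$ near $\theta_0$. The local degree of the isolated state $v_\theta$ is thus independent of $\theta$. By Proposition \ref{chart}, it equals $\sgn L(v_0)$ for $\theta=0$ and $\sgn L(v_1)$ for $\theta=1$. This is a contradiction.\epf

\end{document}
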